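# The Exact Conflict Exponent of Momentum-Calibrated Multi-task Learning under Gaussian Scale-Mixture Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—MoCoGrad and related methods keep one momentum per task so that batch noise does not corrupt the handling of gradient conflicts. We determine how well any such method can perform as the momentum decay β tends to 1. Our model has a fixed number K ≥ 2 of tasks, a fixed dimension, constant true gradients and bounded updates. The noise is independent across tasks and steps, and follows a known isotropic Gaussian scale mixture with finite mean. A rule must make a fixed fraction of the best common progress on all bounded gradients with common descent margin at least γ. Its *residual conflict* is the largest expected loss increase, per unit step size, that it can inflict on a task. For Gaussian noise of variance σ², the least residual conflict is

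$$\exp\Big(-\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{\gamma^2}{\sigma^2(1-\beta)}\Big).$$

We also find the exponent for the other mixtures, under a regularity condition if the rule sees the current gradient. A rule that sees both momentum and current gradient can reach zero conflict if and only if a Paley–Wiener integral D of the noise is finite. Averaging leaves D unchanged. For β near 1, a rule that sees only momentum can reach zero conflict if γ > D and cannot if γ < D.

*Index Terms*—multi-task learning, task conflicts, momentum, lower bounds

## I. Introduction

In multi-task learning (MTL), one update of the shared parameters serves several losses, and a step that helps one task can hurt another. With exact gradients this is avoidable, since the multiple gradient descent algorithm (MGDA) finds a common descent direction whenever one exists [2], [3]. With mini-batch gradients, even the expected update can point the wrong way [6].

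Chai et al. [1] proposed MoCoGrad to address this noise. It corrects the current gradients with per-task momenta, and its analysis aims at a decrease of every task loss [1, Eq. (15)]. That particular correction does not achieve this aim. For exact constant scalar gradients 2 and −1, it returns 1+λ, where λ is its calibration strength, and so it raises the second loss. We therefore ask how much conflict the *best* function of the same information would leave.

Existing theory has two gaps here. 1) The counterexamples and guarantees that we know of concern particular algorithms, so they place no limit on momentum calibration as a whole. 2) The guarantees control conflict through the size of the estimation error, which leaves open whether harmful errors can be made to cancel.

We close both gaps in the model of Section III: constant true gradients, bounded updates, and independent noise from a known Gaussian scale mixture. Write $e^{-\psi}$ for the characteristic function of one noise coordinate. Our contributions are as follows.

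- **An exact exponent (Theorem 3).** Suppose that the required margin is $\gamma=\frac2\pi\int_0^b\psi(x)x^{-2}dx$ for some finite $b$. The least residual conflict of a rule based on momentum alone is
$$\exp\Big(-\frac{1+o(1)}{1-\beta}\int_0^b\frac{\psi(x)}x\,dx\Big).$$
A similar formula covers rules that also see the current gradient, provided $\psi(x)/x$ has a limit in $[0,\infty]$. The exponent does not depend on the number of tasks or the dimension.
- **A separation from thresholding (Section V).** The natural defence is to run MGDA on the momenta and abstain when their margin is small. Already in dimension one, this loses a factor of at least $\pi^2/4$ in the exponent for Gaussian noise. For Student noise with three degrees of freedom, its conflict is at least polynomial in $1-\beta$, while the optimum is exponentially small.
- **A criterion for zero conflict (Theorem 4).** Let $D=\frac2\pi\int_0^\infty\psi(x)x^{-2}dx$. With MoCoGrad's information, zero conflict is attainable exactly when $D<\infty$. With momentum alone and β near 1, the threshold margin is $D$, which is at least the mean absolute noise of a *single* batch.

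## II. Related Work

### A. Gradient Manipulation under Noise

PCGrad [4] and MoCoGrad [1] modify conflicting pairs of gradients. Hu et al. [12] identify non-conflicting updates as a general route to Pareto stationarity. Liu and Vicente [5] identified the bias of stochastic MGDA, and Zhou et al. [6] gave an example in which its expected update harms both tasks.

Remedies include per-task momentum [7], double sampling [8], and growing or adaptive batches [9], [11]. Chen [10] gives improved stationarity rates for exact MGDA applied to momenta. Where these works bound the distance to a conflict-avoiding direction, the bounds decay polynomially. They allow moving iterates and unknown noise, which our construction does not. To our knowledge, no earlier work gives a conflict lower bound for all momentum-based rules, or an optimal exponent.

### B. Causal Filters and Deconvolution

Our tools are classical. Paley and Wiener [13] characterized the possible Fourier magnitudes of functions that vanish on a half-line. Bode [14] related the attenuation of a filter to its minimum phase lag. The function $e^{-\Phi}$ below is his minimum-phase filter, also called an outer function [15].

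Dividing by the noise's characteristic function is the deconvolution idea of Stefanski and Carroll [16], and the role of its decay is familiar from Fan [17]. Complex analysis has been used to limit nearly unbiased estimation in population recovery [18] and exact simulation in Bernoulli factories [19]. We add the reduction from task conflict to filter delay, and a nonnegative bounded construction that attains the minimum delay for any number of tasks.

## III. Residual Conflict Analysis in MTL

### A. Problem Formulation

Fix $K\ge2$ and $d\ge1$. For $\beta\in[0,1)$, put $n=1/(1-\beta)$ and $w_t=(1-\beta)\beta^{t-1}$. Limits are taken as $\beta\to1$ unless stated otherwise, and constants $C$ do not depend on β.

**Assumption 1.** *The true gradients $G=(g_1,\dots,g_K)\in\mathbb R^{d\times K}$ are constant in time. The current gradient and the momentum of task $k$ are*

$$X_k=g_k+\xi_{k,0},\qquad M_k=g_k+\sum_{t\ge1}w_t\xi_{k,t}.$$

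*The $\xi_{k,t}$ are independent copies of $\sqrt V Z$, where $Z\sim N(0,I_d)$, the scalar $V>0$ is independent of $Z$, and $\mathbb E\sqrt V<\infty$.*

This is the stationary regime for linear losses, with raw gradients averaged into the momentum once per step. Independence across tasks corresponds to the Multi-Input setting of [1]. The noise class includes Gaussian, contaminated Gaussian, Laplace and finite-mean Student laws.

**Definition 1 (Rules).** *A* calibrated rule *is a measurable, possibly randomized map $A(X,M)\in\mathbb R^d$ with $\|A\|\le1$. It is* momentum-only *if it ignores $X$. It may depend on β and on the noise law. We write $\bar A(G)=\mathbb EA$.*

The step is $\theta\leftarrow\theta-\mu A$, so on linear losses task $k$ improves by $\mu\langle\bar A(G),g_k\rangle$ in expectation. After clipping, MoCoGrad with raw-gradient momenta is a calibrated rule, and MGDA applied to the momenta is momentum-only.

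**Definition 2 (Progress).** *Let $\operatorname{mar}(G)=\max_{\|v\|\le1}\min_k\langle v,g_k\rangle$. Fix $0<\gamma\le R$ and $\kappa\in(0,1)$, and let*

$$\mathcal G=\{G:\operatorname{mar}(G)\ge\gamma,\ \max_k\|g_k\|\le R\}.$$

*A rule* makes progress *if $\min_k\langle\bar A(G),g_k\rangle\ge\kappa\operatorname{mar}(G)$ for all $G\in\mathcal G$.*

**Definition 3 (Residual Conflict, RC).** *Let*

$$RC(A)=\sup_{G\in\mathbb R^{d\times K}}\max_k\big(-\langle\bar A(G),g_k\rangle\big)_+ .$$

*For each kind of rule, $\varepsilon_\beta$ is the infimum of $RC(A)$ over rules of that kind that make progress.*

### B. What Averaging Does to the Noise

For $\omega\ge0$, define

$$\psi(\omega)=-\log\mathbb Ee^{-V\omega^2/2},\qquad\psi_\beta(\omega)=\sum_{t\ge1}\psi(w_t\omega).$$

The noises in $X_k$ and $M_k$ have characteristic functions $e^{-\psi(\|\eta\|)}$ and $e^{-\psi_\beta(\|\eta\|)}$. Put

$$\Delta(x)=\int_0^x\frac{\psi(\nu)}{\nu^2}d\nu,\qquad D=\frac2\pi\Delta(\infty),\qquad\Psi(b)=\int_0^b\frac{\psi(x)}xdx .$$

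For momentum-only rules, set $\ell_\beta=\psi_\beta$ and $\Lambda=\Psi$. For calibrated rules, set

$$\ell_\beta(\omega)=\min_{0\le r\le1}\{\psi(r\omega)+\psi_\beta((1-r)\omega)\},\qquad\Lambda(b)=\min_{0\le x\le b}\{cx+\Psi(b-x)\}.\tag{1}$$

Here $c=\lim_{\omega\to\infty}\psi(\omega)/\omega\in[0,\infty]$ and $\infty\cdot0=0$. *Whenever Λ is used for calibrated rules, we assume that this limit exists.* For both kinds, define

$$\Gamma(H)=\frac2\pi\int_0^\infty\frac{\min\{\Lambda(b),H\}}{b^2}\,db.\tag{2}$$

Call $m:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and nondecreasing, and $m(\omega)/\omega^2$ is nonincreasing and integrable near 0. The two monotonicity conditions imply that $m$ is locally Lipschitz and, almost everywhere,

$$0\le m'(\omega)\le\frac{2m(\omega)}\omega\le2\int_0^\omega\frac{m(\nu)}{\nu^2}d\nu.\tag{3}$$

**Lemma 1.**

*(a) The functions $\psi,\psi_\beta,\ell_\beta$ are admissible, and $D\ge\mathbb E|\sqrt VZ_1|$.*

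*(b) For every β,*

$$\int_0^\omega\frac{\psi_\beta(\nu)}{\nu^2}d\nu\le\Delta(\omega/n),\qquad\frac2\pi\int_0^\infty\frac{\psi_\beta(\nu)}{\nu^2}d\nu=D.\tag{4}$$

*In particular, $\psi_\beta\to0$ locally uniformly.*

*(c) For each $b$, $\psi_\beta(nb)/n\to\Psi(b)$ and $\ell_\beta(nb)/n\to\Lambda(b)$.*

*(d) For momentum-only rules, and for calibrated rules with $c>0$, Γ is an increasing bijection from $(0,\infty)$ to $(0,D)$. For calibrated rules with $c=0$, $\Gamma\equiv0$.*

*Proof.* (a) By Hölder's inequality, $x\mapsto\psi(\sqrt x)$ is concave. It vanishes at 0, so $\psi(\omega)/\omega^2$ is nonincreasing. The identity $\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega=|x|$ gives

$$\frac2\pi\int_0^\infty\frac{1-e^{-\psi(\omega)}}{\omega^2}d\omega=\mathbb E|\sqrt VZ_1|<\infty .$$

We have $1-e^{-\psi}\le\psi$ everywhere and $\psi\le2(1-e^{-\psi})$ near 0. This proves the bound on $D$ and the integrability. Both monotonicity conditions pass to sums and minima. Integrability for $\ell_\beta\le\psi_\beta$ follows from (b).

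(b) A change of variables shows that the first integral equals $\sum_tw_t\Delta(w_t\omega)$. Now use $\sum_tw_t=1$ and $w_t\le1/n$. By (3), $\psi_\beta(\omega)\le\omega\Delta(\omega/n)\to0$.

(c) The quantity $\psi_\beta(nb)/n=(1-\beta)\sum_{t\ge0}\psi(\beta^tb)$ is a Riemann sum for $\int_0^1\psi(bx)x^{-1}dx$. The integrand is continuous on $[0,1]$ by (3). Convergence is locally uniform by monotonicity.

If $c<\infty$, then $\psi(nx)/n\to cx$ locally uniformly, so the minima in (1) converge. If $c=\infty$, the minimizing $r$ tends to 0 for $b>0$, and the limit is $\Psi(b)$.

(d) In the first two cases, Λ tends to infinity, and $\int_0^1\Lambda(b)b^{-2}db\le\Delta(1)$. So Γ is finite, continuous and strictly increasing, with $\Gamma(0+)=0$. For $\Lambda=\Psi$, Tonelli's theorem gives $\Gamma(\infty)=D$. If $c>0$, then ψ, Ψ and Λ grow at least linearly, so $\Gamma(\infty)=\infty=D$. If $c=0$, then $\Lambda\equiv0$ for calibrated rules. □

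Thus momentum makes the noise tend to zero in probability, but by (4) it conserves $D$.

### C. The Source of Residual Conflict

Take two scalar tasks with gradients $s$ and γ. When $s<0$, motion in either direction harms a task, so the expected update must nearly vanish. When $s=\gamma$, it must be at least κ. As a function of $s$, the expected update therefore resembles the output of a causal filter that must respond within delay γ. Noise attenuates frequency ω by about $e^{-\ell_\beta(\omega)}$, and attenuation forces delay. Section IV turns this analogy into matching bounds.

## IV. Methodology

### A. Preliminaries and Notations

We use one standard fact [15, Ch. II]. Let $\mathcal L$ be bounded and analytic on $\operatorname{Re}z>0$, and continuous up to the imaginary axis. Then $\log|\mathcal L|$ is at most the Poisson integral of its boundary values. In particular, if $\mathcal L\not\equiv0$, then

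$$\int_{\mathbb R}\frac{\log|\mathcal L(i\omega)|}{1+\omega^2}d\omega>-\infty.\tag{5}$$

Fix a kind of rule and a level $H\in(0,\infty]$. We allow $H=\infty$ only if $D<\infty$, and for calibrated rules with $H<\infty$ we assume that $c$ exists. The function $m=\min\{\ell_\beta,nH\}$ is admissible. For $\operatorname{Re}z>0$, define

$$\tau_\beta=\frac2\pi\int_0^\infty\frac{m(\nu)}{\nu^2}d\nu,\qquad\Phi(z)=\frac2\pi\int_0^\infty\frac{z\,m(\nu)}{z^2+\nu^2}d\nu=\frac2\pi\int_0^\infty\arctan\Big(\frac z\nu\Big)m'(\nu)\,d\nu .$$

By (3), $m$ is $\pi\tau_\beta$-Lipschitz.

**Lemma 2.**

*(a) $\tau_\beta$ has a finite limit τ. If $H<\infty$, then $\tau=\Gamma(H)$. If $H=\infty$, then $\tau=D$ for momentum-only rules and $\tau=0$ for calibrated rules.*

*(b) $\operatorname{Re}\Phi$ is the Poisson integral of $m(|\cdot|)$. For $p>0$, $\operatorname{Re}\Phi(p+i\omega)$ is nondecreasing in $|\omega|$.*

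*(c) Φ extends continuously to $\operatorname{Re}z\ge0$, with $\operatorname{Re}\Phi(i\omega)=m(|\omega|)$. On this half-plane, $\Phi(z)/z$ is bounded uniformly for β near 1 and tends to τ at each $z\ne0$.*

*Proof.* (a) For $H<\infty$, substitute $\nu=nb$. The range $b\le a$ contributes at most $\Delta(a)$ by (4). On $b\ge a$, use Lemma 1(c) and dominated convergence. Then let $a\to0$.

For $H=\infty$, the momentum-only case is (4). In the calibrated case, $\ell_\beta\le\min\{\psi,\psi_\beta\}$, so dominated convergence gives $\tau=0$.

(b) The first claim follows from $\frac{2z}{z^2+\nu^2}=\frac1{z-i\nu}+\frac1{z+i\nu}$. For the second, with $z=p+i\omega$,

$$\partial_\omega\operatorname{Re}\arctan(z/\nu)=\frac{2\nu p\omega}{|\nu^2+z^2|^2}.$$

(c) The arctangent extends continuously to the closed right half-plane, apart from logarithmic singularities at $\pm i$. Its real part at $iy$ is $\frac\pi2\mathbf 1_{|y|>1}$. Since $m'$ is bounded and $m'(\nu)/\nu$ is integrable, this gives the extension and its real part.

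Next, $|\arctan(\zeta)/\zeta-1|\le C\min\{1,|\zeta|^2\}$ when $|\zeta|\notin[\frac12,2]$. In the remaining range it is at most $C\log(2/|1-|\zeta||)$. Using $\tau_\beta=\frac2\pi\int m'(\nu)\nu^{-1}d\nu$ and (3), we get

$$\Big|\frac{\Phi(z)}z-\tau_\beta\Big|\le C\int_0^\infty\min\Big\{1,\frac{|z|^2}{\nu^2}\Big\}\frac{m(\nu)}{\nu^2}d\nu .$$

Here the logarithmic part was bounded by $C\int_0^{|z|/2}m(\nu)\nu^{-2}d\nu$, using the monotonicity of $m(\nu)/\nu^2$. The right side is at most $C\tau_\beta$. For every $N$ it is also at most $C\Delta(N/n)+C\tau_\beta|z|^2/N^2$, so it tends to 0. □

### B. The Minimum-Phase Rule

Fix an integer $j\ge\max\{4,2\tau+2\}$. Let χ be the distribution function of the Gamma law with Laplace transform $(1+z)^{-j}$. Define the *gate*

$$F(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=p}\frac{e^{zs-\Phi(z)}}{z(1+z)^j}\,dz.\tag{6}$$

It is real. Since $|e^{-\Phi}|\le1$, it does not depend on $p>0$. We also write

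$$S[q](s)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{q(\omega)e^{i\omega s}}{i\omega(1+i\omega)^j}d\omega,\qquad\|q\|_*=\int_{\mathbb R}\frac{|q(\omega)|\,d\omega}{|\omega|(1+\omega^2)} .$$

Fourier inversion gives $S[e^{-i\tau\omega}](s)=\chi(s-\tau)$. Also, $|S[q]-S[\tilde q]|\le\|q-\tilde q\|_*$.

A negative gate would reverse a descent direction, so we need positivity as well as causality.

**Lemma 3.** *If $j$ also exceeds an absolute constant, then:*

*(a) $F(s)=0$ for $s\le0$;*

*(b) $F=S[e^{-\Phi(i\omega)}]$, and $F(s)\to\chi(s-\tau)$ uniformly in $s$;*

*(c) $F\ge0$ on $\mathbb R$ for β near 1.*

*Proof.* (a) Let $p\to\infty$ in (6).

(b) Replacing $\Phi(z)$ by $\tau z$ in (6) gives $\chi(s-\tau)$. Subtract the two integrals. By Lemma 2,

$$|e^{-\Phi(z)}-e^{-\tau z}|\le|\Phi(z)-\tau z|\le C|z|,$$

so we may let $p\to0$ in the difference. This gives the formula. By Lemma 2(c) and dominated convergence, $\|e^{-\Phi(i\omega)}-e^{-i\tau\omega}\|_*\to0$.

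(c) For $s\ge j/2$, part (b) gives $F(s)\ge\chi(1)-o(1)>0$. For $0<s<j/2$ we use a saddle point. Put

$$Q(z)=\Phi(z)+\log z+j\log(1+z).$$

Then $Q'(1)>j/2$, and $Q'(p)\to0$ as $p\to\infty$. Choose $p\ge1$ with $Q'(p)=s$. We have

$$F(s)=\frac p{2\pi}e^{ps-Q(p)}\int_{\mathbb R}e^{-h(t)}dt,\qquad h(t)=Q(p+ipt)-Q(p)-iptQ'(p).$$

The second derivative of $Q$ satisfies

$$-Q''(z)=\frac4\pi\int_0^\infty\frac{\nu z\,m'(\nu)}{(\nu^2+z^2)^2}d\nu+\frac1{z^2}+\frac j{(1+z)^2}.$$

Hence $Y:=-p^2Q''(p)\ge j/4$. If $|z-p|\le p/2$, then $|z\pm i\nu|\ge\frac12|p\pm i\nu|$, so $|Q''(z)|\le24Y/p^2$. Cauchy's estimate and Taylor's theorem give

$$|h(t)-Yt^2/2|\le16Y|t|^3\qquad(|t|\le1/4).$$

By Lemma 2(b), $\operatorname{Re}h(t)$ is nondecreasing in $|t|$ and is at least $\frac j2\log(1+t^2/4)$.

Let $t_0=Y^{-2/5}$. As $Y\to\infty$, the integral over $|t|\le t_0$ equals $(1+o(1))\sqrt{2\pi/Y}$. The rest has modulus at most

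$$e^{-\operatorname{Re}h(t_0)/2}\int_{\mathbb R}\frac{dt}{1+t^2/4}=2\pi e^{-Y^{1/5}/4+o(1)}.$$

Both error terms are bounded in terms of $Y$ alone. So $F(s)>0$ once $j$ exceeds an absolute constant. □

Fix such a $j$. Let $I=\{\omega:\ell_\beta(|\omega|)\le nH\}$, and define the real function $f=S[e^{-\Phi(i\omega)}\mathbf 1_I]$. For β near 1, $I$ contains $[-1,1]$. Outside $I$ we have $|e^{-\Phi(i\omega)}|=e^{-nH}$. Therefore

$$\sup_s|f(s)-F(s)|\le e^{-nH}.\tag{7}$$

The next lemma shows that $f$ has a bounded unbiased estimator, even after multiplication by a plane wave.

**Lemma 4.** *Fix $B>0$. For β near 1, unit vectors $v$ and $\|\eta\|\le B$, there are jointly measurable functions $a_{\eta,v}(x,y)$ with*

$$\mathbb E\,a_{\eta,v}(X_k,M_k)=e^{i\langle\eta,g_k\rangle}f(\langle v,g_k\rangle).$$

*Uniformly in $x,y,\eta,v$,*

$$a_{\eta,v}(x,y)-e^{i\langle\eta,y\rangle}\chi(\langle v,y\rangle-\tau)\to0.$$

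*In the momentum-only case they do not depend on $x$.*

*Proof.* Put $r(\omega)=0$ in the momentum-only case, and also whenever $\psi_\beta(|\omega|)\le1$. Otherwise let $r(\omega)$ be the least minimizer in (1) at $|\omega|$. With $r=r(\omega)$, define

$$q(\omega)=\mathbf 1_I(\omega)\exp\big\{-\Phi(i\omega)+\psi(r|\omega|)+\psi_\beta(\|\eta+(1-r)\omega v\|)-\psi_\beta(\|\eta\|)+ir\omega\langle v,x-y\rangle\big\},$$

$$a_{\eta,v}(x,y)=e^{\psi_\beta(\|\eta\|)+i\langle\eta,y\rangle}\,S[q](\langle v,y\rangle).$$

First, $\psi_\beta$ is $L$-Lipschitz on the range of arguments used here, with $L$ independent of β. If $H=\infty$, (3) and (4) give $L=\pi D$. If $H<\infty$, choose $b_0$ with $\Psi(b_0)>H$. For large $n$ and $\omega\in I$, we have $\psi_\beta((1-r)|\omega|)\le nH$, hence $(1-r)|\omega|\le nb_0$. So $L=2\Delta(b_0+B)$ works.

On $I$ we have $\operatorname{Re}\Phi(i\omega)=\ell_\beta(|\omega|)$, and it follows that $|q|\le e^{1+LB}$. On any fixed bounded interval we eventually have $r=0$, and there $q(\omega)\to e^{-i\tau\omega}$ by Lemmas 1(b) and 2(c). For $|\omega|\le1$, the exponent defining $q$ is $O(|\omega|)$. These statements are uniform in $x,y,\eta,v$. Dominated convergence gives $\|q-e^{-i\tau\omega}\|_*\to0$ uniformly, which proves the limit.

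For each ω, independence of $X_k$ and $M_k$ gives

$$\mathbb E\big[e^{\psi_\beta(\|\eta\|)+i\langle\eta+\omega v,M_k\rangle}q(\omega)\big]=\mathbf 1_I(\omega)\,e^{-\Phi(i\omega)}e^{i\langle\eta+\omega v,g_k\rangle}.$$

The case $\omega=0$ handles the constant term of $S$. The symmetric truncations of $S[e^{-i\tau\omega}]$ are uniformly bounded, being averages of sine integrals. Those of $S[q]$ differ from them by at most $\|q-e^{-i\tau\omega}\|_*$. So expectation commutes with the principal value, and the estimator is unbiased. □

When $\tau<\gamma$, Algorithm 1 assembles these estimators into a rule.

> **Algorithm 1** The Minimum-Phase Rule
>
> 1. Choose $\kappa'\in(\kappa,1)$ and $\delta>0$ with $\kappa'-2\delta R/\gamma\ge\kappa(1+2\delta)$.
> 2. Cover the compact set $\mathcal G$ by finitely many open sets $O_l=\{G:\min_k\langle v_l,g_k\rangle>\max(\tau,\kappa'\operatorname{mar}(G))\}$, with unit vectors $v_l$.
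> 3. Choose continuous $P_l\ge0$, compactly supported in $O_l$, with $\sum_lP_l\le1$ everywhere and equality on $\mathcal G$.
> 4. Choose nonnegative Schwartz functions $T_l(G)=\int\hat T_l(\eta)e^{i\sum_k\langle\eta_k,g_k\rangle}d\eta$, with $\hat T_l$ compactly supported, such that for all $G$,
> $$\sum_l\Big|T_l(G)\prod_k\chi(\langle v_l,g_k\rangle-\tau)-P_l(G)\Big|\le\delta .$$
> 5. On input $(X,M)$, return
> $$A=\frac1{1+2\delta}\sum_lv_l\operatorname{Re}\int\hat T_l(\eta)\prod_ka_{\eta_k,v_l}(X_k,M_k)\,d\eta .$$

For Step 4, note that $P_l/\prod_k\chi(\langle v_l,g_k\rangle-\tau)$, extended by zero, is continuous and compactly supported. Convolve it with a sufficiently narrow Schwartz probability density whose Fourier transform has compact support. Steps 1–4 do not depend on β.

### C. Theoretical Analysis

**Theorem 1 (Upper bound).** *Under Assumption 1, fix a kind of rule and a level $H$ as in Section IV-A, and suppose $\tau<\gamma$. For β near 1, Algorithm 1 is a rule of that kind, makes progress, and has $RC(A)\le Ce^{-nH}$. If $H=\infty$, then $RC(A)=0$.*

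*Proof.* By Lemma 4, for β near 1, the vector $(1+2\delta)A$ is within $2\delta$ of $\sum_lP_l(M)v_l$ for all inputs. Hence $\|A\|\le1$. Independence across tasks gives

$$\bar A(G)=\frac1{1+2\delta}\sum_lv_l\,T_l(G)\prod_kf(\langle v_l,g_k\rangle).\tag{8}$$

By Lemma 3(b) and (7), $(1+2\delta)\bar A(G)$ is eventually within $2\delta$ of $\sum_lP_l(G)v_l$. So for $G\in\mathcal G$,

$$\langle\bar A(G),g_k\rangle\ge\frac{\kappa'\operatorname{mar}(G)-2\delta R}{1+2\delta}\ge\kappa\operatorname{mar}(G).$$

Now replace $f$ by $F$ in (8). By Lemma 3, the coefficient of $v_l$ becomes nonnegative, and it vanishes unless $\langle v_l,g_k\rangle>0$ for every $k$. The resulting vector has nonnegative inner product with each $g_k$. By (7), the replacement changes that inner product by at most $Ce^{-nH}\|g_k\|\sum_lT_l(G)$. This is $O(e^{-nH})$ uniformly in $G$, because the $T_l$ are Schwartz functions. □

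For the converse, take any rule and a unit vector $v$. Put

$$G_s=(sv,\gamma v,\dots,\gamma v),\qquad u(s)=\langle\bar A(G_s),v\rangle .$$

Then $|u|\le1$, and progress implies $u(\gamma)\ge\kappa$. For $\delta>0$ and an integer $N\ge2$, let

$$W(s)=\Big(\frac{\sin\delta(s-\gamma)}{\delta(s-\gamma)}\Big)^N,\qquad U=uW,\qquad\hat U(\omega)=\int U(s)e^{-i\omega s}ds .$$

**Lemma 5.** *For every rule of the given kind,*

$$|\hat U(\omega)|\le\frac\pi\delta(1+|\omega|)\exp\big\{-\ell_\beta\big((|\omega|-N\delta-1)_+\big)\big\}.\tag{9}$$

*There is also $a>0$, depending only on κ and the law of $V$, such that progress implies $u\ge\kappa/2$ on $[\gamma-a/n,\gamma]$.*

*Proof.* Condition on the scales $V_0,V_1,\dots$ of task 1. Only $\langle v,X_1\rangle$ and $\langle v,M_1\rangle$ depend on $s$. They are independent Gaussians with mean $s$ and variances $V_0$ and $V_M=\sum_tw_t^2V_t$, and they are independent of all other inputs. Let $V_*=V_M$ for momentum-only rules, and $V_*=(V_0^{-1}+V_M^{-1})^{-1}$ for calibrated rules.

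Inserting a complex mean into the Gaussian densities shows that the conditional version of $u$ is entire, with modulus at most $e^{y^2/(2V_*)}$ at $s+iy$. By Plancherel's theorem and $|\sin z/z|\le e^{|\operatorname{Im}z|}$,

$$\int|W(s+iy)|\,ds\le\frac\pi\delta e^{N\delta|y|}.$$

Put $\omega'=(|\omega|-N\delta)_+$. Shift the contour to $y=-\operatorname{sign}(\omega)V_*\omega'$ and average over the scales. This gives

$$|\hat U(\omega)|\le\frac\pi\delta\,\mathbb Ee^{-V_*\omega'^2/2}.$$

This proves (9) for momentum-only rules, and for all rules if $\omega'\le1$.

In the remaining case, $V_*\omega'^2=V_0x^2+V_M(\omega'-x)^2$ for some random $x\in[0,\omega']$. Let $x'=\min\{\lfloor x\rfloor,\omega'-1\}$. Then

$$V_*\omega'^2\ge V_0x'^2+V_M(\omega'-1-x')^2,$$

and $x'$ lies in a deterministic set of at most $1+\omega'$ values. Summing over this set and using independence gives

$$\mathbb Ee^{-V_*\omega'^2/2}\le(1+\omega')e^{-\ell_\beta(\omega'-1)},$$

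which proves (9).

Finally, Pinsker's inequality gives $|u(s)-u(\gamma)|\le\mathbb E\min\{2,|s-\gamma|V_*^{-1/2}\}$. Since $V_*^{-1}\le n^2(V_0^{-1}+V_1^{-1})$, dominated convergence provides $a$. □

**Theorem 2 (Lower bound).** *Under Assumption 1, fix a kind of rule and let $H<\infty$ satisfy $\Gamma(H)>\gamma$. There are $R'<\infty$ and $\beta_0<1$, independent of $K$ and $d$, such that the following holds for $\beta\ge\beta_0$. Every rule of that kind that makes progress has*

$$\langle\bar A(G),g_k\rangle<-e^{-nH}$$

*for some task $k$ and some $G$ whose columns have norm at most $R'$.*

*Proof.* By monotone convergence, choose $\alpha>0$ with

$$\Gamma_\alpha:=\frac2\pi\int_0^\infty\frac{\min\{\Lambda(b),H\}}{\alpha^2+b^2}db>\gamma .$$

Then choose $\delta>0$ with

$$\pi\Gamma(H)H\delta<\alpha(\Gamma_\alpha-\gamma).\tag{10}$$

Put $R'=\max\{\gamma,3/\delta\}$ and $N=\lceil nH\rceil+2$. Suppose that the conclusion fails along a sequence $\beta\to1$, along which $K$ and $d$ may vary.

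*The negative half-line.* For $-R'\le s<0$, tasks 1 and 2 give $su(s)\ge-e^{-nH}$ and $\gamma u(s)\ge-e^{-nH}$. Hence

$$|u(s)|\le\min\{1,e^{-nH}/|s|\}+e^{-nH}/\gamma .$$

For $s<-R'$, we have $|W(s)|\le e^{-nH}(\delta s)^{-2}$. Together these give

$$\int_{-\infty}^0|U(s)|\,ds\le Cne^{-nH}.\tag{11}$$

*The Laplace transform.* Let $\mathcal L(z)=\int_0^\infty U(s)e^{-zs}ds$. Recall that $m=\min\{\ell_\beta,nH\}$ is $\pi\tau_\beta$-Lipschitz. By (9) and (11),

$$|\mathcal L(i\omega)|\le Cn\,|1+i\omega|\,e^{\pi\tau_\beta N\delta-m(|\omega|)}.$$

Apply the Poisson inequality to $\mathcal L(z)/(1+z)$ and use Lemma 2(b). For $p>0$,

$$|\mathcal L(p+i\omega)|\le Cn\,|1+p+i\omega|\,e^{\pi\tau_\beta N\delta-\Phi(p)}.\tag{12}$$

*Testing near γ.* Fix a smooth probability density φ supported in $(-a,0)$, and take $p=n\alpha$. For large $n$, the interval $[\gamma-a/n,\gamma]$ lies in $(0,\infty)$, and $W\ge1/2$ on it. Lemma 5, Parseval's identity and (12) give

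$$\begin{aligned}\frac\kappa4e^{-n\alpha\gamma}&\le\int U(s)e^{-ps}\,n\varphi(n(s-\gamma))\,ds\\&\le\frac1{2\pi}\int|\mathcal L(p+i\omega)|\,|\hat\varphi(\omega/n)|\,d\omega\\&\le Cn^3e^{\pi\tau_\beta N\delta-\Phi(n\alpha)}.\end{aligned}$$

By Lemma 1(c) and dominated convergence, $\Phi(n\alpha)/n\to\alpha\Gamma_\alpha$. Taking logarithms and dividing by $n$ yields $\alpha(\Gamma_\alpha-\gamma)\le\pi\Gamma(H)H\delta$ in the limit. This contradicts (10). □

**Theorem 3 (Exact exponent).** *Under Assumption 1, let $\gamma<D$. Consider momentum-only rules, or calibrated rules when $c$ exists and is positive. Let $H^*$ be the unique solution of $\Gamma(H^*)=\gamma$. For all fixed $K\ge2$, $d\ge1$, $R\ge\gamma$ and $\kappa\in(0,1)$,*

$$\lim_{\beta\to1}(1-\beta)\log\frac1{\varepsilon_\beta}=H^* .$$

*For calibrated rules with $c=0$, the limit is infinite.*

*Proof.* Use Lemma 1(d). For $H<H^*$, Theorem 1 gives $\varepsilon_\beta\le Ce^{-nH}$. For $H>H^*$, Theorem 2 gives $\varepsilon_\beta\ge e^{-nH}$. For calibrated rules with $c=0$, Theorem 1 applies to every finite $H$. □

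When $\Lambda=\Psi$, integration by parts in (2) gives the form stated in the introduction:

$$\gamma=\frac2\pi\int_0^b\frac{\psi(x)}{x^2}dx,\qquad H^*=\int_0^b\frac{\psi(x)}xdx.\tag{13}$$

Since $\Psi'(x)=\psi(x)/x$, this also covers calibrated rules whenever $\psi(x)/x\le c$ for all $x$.

**Theorem 4 (Zero conflict).** *Under Assumption 1, call a rule* exact *if it makes progress and has $RC(A)=0$.*

*(a) If $D=\infty$, no rule of either kind is exact, for any $\beta\in[0,1)$.*

*(b) If $D<\infty$, then for every $\gamma>0$ an exact calibrated rule exists for all β near 1.*

*(c) For all β near 1, an exact momentum-only rule exists if $\gamma>D$, and none exists if $\gamma<D$.*

*Proof.* (a) For an exact rule, $u=0$ on $(-\infty,0)$. Take $N=2$ and $\delta=1$. Then $\hat U$ is the boundary value of the Laplace transform of $U$, and $U$ is nonzero on an interval by Lemma 5. So (5) and (9) force $\int_1^\infty\ell_\beta(\omega)\omega^{-2}d\omega<\infty$. For both kinds of rule, $\ell_\beta(\omega)\ge\psi(\omega/(2n))$. Hence $D<\infty$.

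Part (b) and the existence claim in (c) follow from Theorem 1 with $H=\infty$ and Lemma 2(a). The nonexistence claim follows from Lemma 1(d) and Theorem 2. □

## V. Case Studies

### A. Compared Method

For $d=1$, *thresholded MGDA* returns $1$ if all $M_k\ge t$, returns $-1$ if all $M_k\le-t$, and returns $0$ otherwise. The threshold $t>0$ may depend on β.

Let ζ be the momentum noise. Progress at $G=(\gamma,\dots,\gamma)$ requires $\mathbb P(\zeta\ge t-\gamma)\ge\kappa$. Since $\zeta\to0$ in probability, $t\le\gamma+o(1)$. Taking $g_1=-s$ and letting the other gradients tend to $+\infty$ gives

$$RC\ge s\,\mathbb P(\zeta\ge\gamma+s+o(1))\qquad\text{for every }s>0.\tag{14}$$

### B. Gaussian Noise

Here $\psi(x)=\sigma^2x^2/2$ and $c=D=\infty$. Equation (13) gives $b=\pi\gamma/\sigma^2$. So for both kinds of rule,

$$H^*=\frac{\pi^2\gamma^2}{4\sigma^2}.$$

The variance of ζ is $\sigma^2(1-\beta)/(1+\beta)$. By (14), thresholded MGDA has exponent at most $\gamma^2/\sigma^2$.

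### C. Student Noise

With three degrees of freedom and unit variance, $\psi(x)=x-\log(1+x)$. Thus $c=1$, $D=\infty$ and $\psi(x)/x\le c$. For both kinds of rule, (13) becomes

$$\gamma=\frac2\pi\Big[\Big(1+\frac1b\Big)\log(1+b)-1\Big],\qquad H^*=b-\int_0^b\frac{\log(1+x)}xdx>0 .$$

The optimal conflict is therefore exponentially small, although the noise has polynomial tails. By symmetry, $\mathbb P(\zeta\ge3\gamma)\ge\frac12\mathbb P(w_1\xi\ge3\gamma)$. So (14) gives $RC=\Omega((1-\beta)^3)$ for thresholded MGDA.

### D. Laplace Noise

With variance $\sigma^2$, we have $\psi(x)=\log(1+\sigma^2x^2/2)$ and $D=\sqrt2\,\sigma$. For β near 1, momentum alone permits zero conflict if $\gamma>\sqrt2\,\sigma$, and does not if $\gamma<\sqrt2\,\sigma$. Keeping the current gradient as a separate input, as MoCoGrad does, removes this threshold.

## VI. Analysis

### A. Effect of the Momentum Parameter

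More averaging can destroy exactness. For Laplace noise and $\beta=0$, the momentum is a single batch gradient. The bounded function $a=\chi-\frac{\sigma^2}2\chi''$ satisfies $\mathbb Ea(\langle v,M_k\rangle)=\chi(\langle v,g_k\rangle)$ for unit $v$. This holds because the Laplace density is a fundamental solution of $1-\frac{\sigma^2}2\partial^2$.

Let $A$ be a small positive multiple of

$$\int v\prod_ka(\langle v,M_k\rangle)\,dv,$$

where $v$ is uniform on the unit sphere. Then $\langle\bar A(G),g_k\rangle$ is nonnegative, continuous in $G$, and positive whenever $\operatorname{mar}(G)>0$. By compactness of $\mathcal G$, the rule is exact for some $\kappa>0$. If $\gamma<\sqrt2\,\sigma$, Theorem 4(c) shows that no momentum-only rule has the same guarantee once β is near 1.

### B. Scope of the Results

The lower bound uses only linear losses and grants the rule knowledge of the noise law. It therefore applies to any problem class containing these instances. It does not cover algorithms that keep additional state. This excludes the variant in [1, Eq. (9)], which feeds calibrated gradients back into the momentum.

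The upper bound shows that the lower bound is sharp, and is not offered as a practical optimizer. It needs the exact noise law and constant true gradients. Its constants, and how close β must be to 1, may depend on $K$ and $d$. We do not decide whether exact momentum-only rules exist at $\gamma=D$.

## VII. Conclusions

For bounded updates, constant gradients and independent Gaussian scale-mixture noise, the conflict left by momentum calibration is governed by a minimum-delay problem for causal filters. Solving it gives the optimal exponent, which is $\pi^2\gamma^2/(4\sigma^2)$ for Gaussian noise. Whether conflict can be removed entirely depends on the integral $D$, which momentum leaves unchanged. Extending the construction to unknown noise and drifting gradients remains open.
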